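# Optimal Number of Shifts for Multichannel Sampling in Multidimensional Shift-Invariant Spaces with Localized Quasi-Analytic Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many periodic shifts guarantee stable multichannel sampling in a principal shift-invariant space on $\mathbb R^d$ whose generator is stable, quasi-analytic, and has weighted $L^2$ decay of order $s>d/2$. Let the sampling lattice have index $P$. Let $\kappa$ be the number of shifts needed for full column rank of the polyphase matrix when the shifts may be chosen anew at each frequency. We prove that almost every choice of $\kappa+d$ shifts is stable. In particular, $P+d$ shifts suffice for function values, and $\lceil P/(r+1)\rceil+d$ suffice when all derivatives up to order $r$ are measured. For every period and every set of derivative orders, some bandlimited Schwartz generator requires exactly $\kappa+d$ shifts. The excess over $\kappa$ becomes unbounded if $s\le d/2$ or if the smoothness class is not quasi-analytic. For function values, we also find the optimal size of Cartesian sampling patterns. The results do not provide explicit stability constants.

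**Index Terms**—Derivative sampling, multichannel sampling, polyphase matrix, quasi-analytic classes, shift-invariant spaces, Zak transform.

## I. Introduction

Multichannel sampling recovers a signal from several measurement sequences, each acquired at a reduced rate. Papoulis [1] established the principle for bandlimited signals, and Unser and Zerubia [2] carried it over to shift-invariant spaces. When every channel is sampled on a sublattice of index $P$ in $\mathbb Z^d$, recovery reduces to a frequency-dependent linear system with $P$ unknowns. The multivariate theory was developed by García and Pérez-Villalón [3].

Ghosh, Mulleti, and Seelamantula [4] recently made this system explicit for $M$ derivative orders measured at $K$ periodic shifts. Their main theorem [4, Theorem III.1] gives stable reconstruction when $KM\ge P$ and the singular values of the polyphase matrix are uniformly bounded above and below. It does not say whether a given generator admits $K$ shifts with this property. For their non-separable examples, the lower bound is checked numerically.

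The number of shifts is understood for special signal models. For multi-tile spectra, generic shifts succeed without oversampling, by work of Grepstad and Lev [5] and Kolountzakis [6]. Gröchenig, Romero, and Stöckler [7] obtained sharp density conditions for derivative sampling with certain totally positive generators on the line. In the other direction, Ulanovskii and Zlotnikov [8] constructed symmetric periodic sets that fail for even or odd generators.

For more general generators, Antezana, Carbajal, and Romero [9] proved that random shifts succeed with high probability at a logarithmic oversampling factor. They assume orthonormality and a Lipschitz Zak transform, and they obtain explicit stability bounds. Sampling sets of nearly critical density are also known to exist in general reproducing kernel spaces (see [10] and its references), but these results do not give a count at a prescribed period.

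Dimension counting provides the closest earlier method. By Sontag's principle [11], in the form of [12, Corollary 2.7], $n+1$ generic samples distinguish a fixed member of an $n$-parameter analytic family from all the others. Applied to the frequency and a projective null vector, it gives $2P+d-1$ shifts, provided that the Zak transform is analytic in both time and frequency. Dimension-dependent thresholds also occur for generic FIR filter banks [13] and in the existence problem for Gabor frames [14]. There the filters or windows may be varied, whereas here the generator is fixed and only the shifts move.

The contributions of this paper are the following.

1. For quasi-analytic generators with decay of order $s>d/2$, and for finite spectral patchworks of such functions, the singular-value hypothesis of [4] holds for almost every choice of $\kappa+d$ shifts. Here $\kappa$ is the single-frequency count, which is a lower bound for every stable scheme. For function values, $\kappa+d=P+d$.
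2. If function values are among the measurements, almost every Cartesian pattern with $P_i+d$ offsets in direction $i$ is stable, where $P_i$ is the period in that direction.
3. The first count is optimal for every period and every set of derivative orders. The second is optimal for function values.
4. Within the scale of weighted Denjoy–Carleman classes, neither the decay assumption nor quasi-analyticity can be relaxed.

The proof uses an incidence-set argument in the spirit of [11]. We apply it to Gram determinants, which removes the null vector from the parameter count. Analyticity in frequency is replaced by a covering estimate of the kind known for Sobolev maps [15], [16].

Section II fixes the model. Section III proves the sampling theorem and gives examples, Section IV establishes optimality, and Section V concludes.

## II. Preliminaries and Signal Model

### A. Notation and smoothness classes

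We write $e(x)=e^{2\pi\mathrm jx}$ and $\widehat f(\omega)=\int f(t)e(-\omega\cdot t)\,dt$. The norm of $L^2(\mathbb R^d)$ is $\|\cdot\|$, and $\mathbb T=\mathbb R/\mathbb Z$. The letter $C$ denotes constants that may change from line to line.

Fix $\mathbf P=(P_1,\dots,P_d)\in\mathbb N^d$, and set
$$P=\prod_iP_i,\qquad \mathcal I=\prod_i\{0,\dots,P_i-1\},\qquad \Omega_{\mathbf P}=\prod_i[0,1/P_i).$$
The expressions $\mathbf P\odot n$ and $n/\mathbf P$ are taken componentwise.

Let $L=(L_m)_{m\ge0}$ be a positive sequence with $L_0=1$ and $L_m^2\le L_{m-1}L_{m+1}$. Then $L_aL_b\le L_{a+b}$, and in particular $L_m\ge L_1^m$. We call $L$ *quasi-analytic* if $\sum_{m\ge1}L_{m-1}/L_m=\infty$. The analytic case is $L_m=m!$.

The Denjoy–Carleman theorem [17, Theorems 19.10 and 19.11] concerns the functions $g\in C^\infty(\mathbb R)$ with $\|g^{(m)}\|_\infty\le C^{m+1}L_m$ for all $m$. If $L$ is quasi-analytic, such a function is zero whenever its Taylor series at one point is zero. Otherwise, some nonzero function of this kind has compact support.

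Let $\mathcal Q(\mathbb R^N)$ consist of the smooth functions $u$ for which there are $C$ and $m_0$ with
$$\|\mathcal D^\beta u\|_\infty\le C^{|\beta|+1}L_{|\beta|+m_0}\quad\text{for all }\beta .$$
By the Leibniz rule and $L_aL_b\le L_{a+b}$, this is an algebra. It is preserved by differentiation, conjugation, and composition with affine maps. Restricting to lines and applying the Denjoy–Carleman theorem to $(L_{m+m_0}/L_{m_0})_m$ gives the following property.

**(Q)** If $L$ is quasi-analytic, a nonzero element of $\mathcal Q(\mathbb R^N)$ has a nonzero Taylor series at every point.

### B. Generators and their fibers

A function $\phi\in L^2(\mathbb R^d)$ is a *stable generator* if $G_\phi(\omega)=\sum_{k\in\mathbb Z^d}|\widehat\phi(\omega+k)|^2$ is essentially bounded above and away from zero. The space $V_d(\phi)$ then consists of the functions $f=\sum_nc[n]\phi(\cdot-n)$ with $c\in\ell^2(\mathbb Z^d)$, and $\|f\|\asymp\|c\|_{\ell^2}$.

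For $s\ge0$, let $\mathcal G(s,L)$ be the class of smooth $\psi$ such that, for some $C$,
$$\|(1+|t|)^s\,\mathcal D^\alpha\psi\|\le C^{|\alpha|+1}L_{|\alpha|}\quad\text{for all }\alpha .$$

**Definition II.1.** A stable generator $\phi$ is *admissible* if there are $s>d/2$, a quasi-analytic $L$, a finite partition of $\mathbb R^d$ into $\mathbb Z^d$-periodic measurable sets $E_\nu$, and functions $\psi_\nu\in\mathcal G(s,L)$ with $\widehat\phi=\widehat\psi_\nu$ a.e. on $E_\nu$.

The basic case is $\phi\in\mathcal G(s,L)$. The partition serves to include slowly decaying generators of sinc type.

If all derivatives of $\phi$ lie in $L^2$, its Zak transform is
$$Z_\phi(t,\omega)=\sum_{k\in\mathbb Z^d}\widehat\phi(\omega+k)\,e((\omega+k)\cdot t)=\sum_{n\in\mathbb Z^d}\phi(t-n)\,e(n\cdot\omega).\tag{II.1}$$
For a.e. $\omega$, the first series converges in $C^\infty(\mathbb R^d)$, that is, locally uniformly with all derivatives. The second is its Fourier series in $\omega$. The *fiber* at $\omega$ is
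$$F_\omega=\big(Z_\phi(\cdot,\omega+l/\mathbf P)\big)_{l\in\mathcal I}\in C^\infty(\mathbb R^d)^P .$$
Let $\mathcal F_\phi$ be the essential range of this map. Thus $F\in\mathcal F_\phi$ if every neighborhood of $F$ contains $F_\omega$ for a set of $\omega$ of positive measure. This set is closed and contains $F_\omega$ for a.e. $\omega$. If $\omega\mapsto F_\omega$ is continuous, it is the ordinary range.

Let $\psi\in\mathcal G(s,L)$ with $s>d/2$. The Sobolev inequality on unit cubes and the Cauchy–Schwarz inequality give
$$\sum_n\sup_{t\in[0,1]^d}|\mathcal D^\beta\psi(t-n)|\le C\sum_{|\gamma|\le d}\|(1+|t|)^s\mathcal D^{\beta+\gamma}\psi\|\le C^{|\beta|+1}L_{|\beta|+d}.$$
Hence $\omega\mapsto Z_\psi(\cdot,\omega)$ is continuous and periodic, with values in $\mathcal Q(\mathbb R^d)$. For admissible $\phi$, the set $\mathcal F_\phi$ lies in the union of the ranges of the finitely many maps
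$$Y(\omega)=\big(Z_{\psi_{\nu(l)}}(\cdot,\omega+l/\mathbf P)\big)_{l\in\mathcal I},\tag{II.2}$$
one for each assignment $l\mapsto\nu(l)$. Consequently, $\mathcal F_\phi$ is compact and contained in $\mathcal Q(\mathbb R^d)^P$.

### C. The multichannel problem

Fix a set $\mathcal A\subset\mathbb N_0^d$ of $M\ge1$ derivative orders. A tuple of shifts $\boldsymbol\tau=(\tau_1,\dots,\tau_K)\in(\mathbb R^d)^K$ is *stable* if
$$\sum_{\alpha\in\mathcal A}\sum_{k=1}^K\sum_{n\in\mathbb Z^d}|\mathcal D^\alpha f(\tau_k+\mathbf P\odot n)|^2\asymp\|f\|^2,\qquad f\in V_d(\phi).$$
Let $K_{\min}(\phi)$ be the least $K$ for which a stable tuple exists. A *Cartesian pattern* of size $(K_1,\dots,K_d)$ consists of all points of a product of $d$ lists of real offsets, the $i$th list having length $K_i$.

The polyphase matrix $\Phi(\omega)\in\mathbb C^{KM\times P}$ of [4] has entries
$$\Phi^l_{\alpha,k}(\omega)=\frac1P\sum_{n\in\mathbb Z^d}(2\pi\mathrm j\xi_n)^\alpha\,e(\xi_n\cdot\tau_k)\,e(l\cdot n/\mathbf P)\,\widehat\phi(\xi_n),\qquad \xi_n=\omega-n/\mathbf P .$$
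The hypothesis of [4, Theorem III.1] is that $KM\ge P$ and
$$\operatorname*{ess\,inf}_{\Omega_{\mathbf P}}\sigma_{\min}(\Phi)>0,\qquad \operatorname*{ess\,sup}_{\Omega_{\mathbf P}}\sigma_{\max}(\Phi)<\infty,\tag{II.3}$$
where $\sigma_{\min}(\Phi)=\min_{|x|=1}|\Phi x|$.

For $F=(u_l)_{l\in\mathcal I}$, define the $KM\times P$ matrix
$$S(\boldsymbol\tau;F)=\big[\mathcal D^\alpha u_l(\tau_k)\big]_{(\alpha,k),\,l}.$$
Let $\kappa(F)$ be the least $K$ for which this matrix has rank $P$ for some $\boldsymbol\tau$, with $\kappa(F)=\infty$ if there is none. The *single-frequency count* is
$$\kappa(\phi)=\sup_{F\in\mathcal F_\phi}\kappa(F).$$
In this definition the shifts may depend on the fiber. Counting rows gives $\kappa(\phi)\ge\lceil P/M\rceil$.

## III. Stable Reconstruction from Generic Shifts

We first express stability as a rank condition on $\mathcal F_\phi$ and bound $\kappa(\phi)$. We then show that $\mathcal F_\phi$ has zero $(d+1)$-dimensional measure. This allows us to pass from one fiber to all fibers at the cost of $d$ shifts.

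### A. Rank Conditions on the Fibers

The first lemma is a form of the standard criterion; compare [3], [4], and [9, Proposition III.2].

**Lemma III.1.** *Let $\phi$ be a stable generator with all derivatives in $L^2$ and with $\mathcal F_\phi$ compact. The following are equivalent:*

(a) *$\boldsymbol\tau$ is stable;*

(b) *the bounds (II.3) hold;*

(c) *$S(\boldsymbol\tau;F)$ has rank $P$ for every $F\in\mathcal F_\phi$.*

*Proof.* Write $\widehat f=\widehat c\,\widehat\phi$, where $\widehat c(\omega)=\sum_nc[n]e(-n\cdot\omega)$. Put $x(\omega)=(\widehat c(\omega+l/\mathbf P))_{l\in\mathcal I}$. Then $x$ ranges over $L^2(\Omega_{\mathbf P};\mathbb C^P)$, with norm $\|c\|_{\ell^2}$. Fourier inversion gives
$$\mathcal D^\alpha f(\tau_k+\mathbf P\odot n)=\int_{\Omega_{\mathbf P}}\big[S(\boldsymbol\tau;F_\omega)x(\omega)\big]_{\alpha,k}\,e(\omega\cdot(\mathbf P\odot n))\,d\omega .$$
By Parseval's identity, the energy of the samples is $P^{-1}\int_{\Omega_{\mathbf P}}|S(\boldsymbol\tau;F_\omega)x(\omega)|^2d\omega$.

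Grouping the indices in $\Phi^l_{\alpha,k}$ modulo $\mathbf P$ gives $\Phi(\omega)=P^{-1/2}S(\boldsymbol\tau;F_\omega)U$, where $U=P^{-1/2}[e(-l\cdot p/\mathbf P)]_{p,l\in\mathcal I}$ is unitary. Thus (a) and (b) are equivalent.

Replacing $\omega$ by $\omega+n/\mathbf P$ only permutes the components of $F_\omega$. Also, the extreme singular values of $S(\boldsymbol\tau;F)$ are continuous in $F$. Their essential extrema over $\Omega_{\mathbf P}$ therefore equal their extrema over the compact set $\mathcal F_\phi$. Hence (b) and (c) are equivalent. ∎

We use the generalized Wronskian criterion [18]. If $v_1,\dots,v_n$ are linearly independent formal power series over $\mathbb C$ in $d$ variables, then $\det[\mathcal D^{\beta_i}v_k]_{i,k=1}^n\ne0$ for some multi-indices with $|\beta_i|\le i-1$.

**Lemma III.2.** *Let $\phi$ be admissible and $F\in\mathcal F_\phi$.*

(a) *If $\mathcal A$ contains all $\alpha$ with $|\alpha|\le r$, then $\kappa(F)\le\lceil P/(r+1)\rceil$.*

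(b) *If $0\in\mathcal A$, then $S(\boldsymbol\tau;F)$ has rank $P$ for some Cartesian pattern $\boldsymbol\tau$ of size $\mathbf P$.*

*Proof.* By (II.1), for a.e. $\omega$ the components $u_l$ of $F_\omega$ are orthogonal on $\prod_i[0,P_i]$, with squared norms $PG_\phi(\omega+l/\mathbf P)\ge P\operatorname{ess\,inf}G_\phi>0$. They also satisfy
$$u_l(t+n)=e((\omega+l/\mathbf P)\cdot n)\,u_l(t),\qquad n\in\mathbb Z^d.\tag{III.1}$$
Passing to limits, the components of $F$ are linearly independent and satisfy (III.1) for some $\omega\in[0,1]^d$.

(a) Choose the shifts one at a time. Let $W\subset\operatorname{span}\{u_l\}$ be the subspace annihilated by the measurements chosen so far. If $W\ne\{0\}$, take $n=\min(\dim W,r+1)$ independent elements of $W$. By (Q), their Taylor series at the origin are independent. Hence one of their generalized Wronskians is nonzero at some point $t$, and it involves only derivatives of order at most $r$. Adding the shift $t$ lowers $\dim W$ by at least $n$. After at most $\lceil P/(r+1)\rceil$ steps, $W=\{0\}$.

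(b) By (Q), the Taylor series of $\prod_lu_l$ is a product of nonzero series. So there is a point $t$ at which no $u_l$ vanishes. By (III.1), the matrix $[u_l(t+n)]_{n,l\in\mathcal I}$ is a discrete Fourier matrix multiplied on both sides by invertible diagonal matrices. Take the pattern $t+\mathcal I$. ∎

### B. A Covering Estimate

The next lemma is a Hilbert-space-valued instance of the dimension bounds for Sobolev maps in [15], [16]. We give a direct proof.

**Lemma III.3.** *Let $\phi$ be admissible, let $B\subset\mathbb R^d$ be a closed cube, and let $m\ge0$ and $\delta>0$. Then $\mathcal F_\phi$ has a finite cover by sets whose diameters in the $C^m(B)$ norm are bounded by numbers $\rho_i\in(0,1]$ with $\sum_i\rho_i^{d+1}<\delta$.*

*Proof.* It suffices to cover the range of one map $Y$ from (II.2). We work in the Hilbert space $X=H^{m+d}(B)^P$, which embeds in $C^m(B)^P$. By (II.1) and the definition of $\mathcal G(s,L)$,
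$$Y(\omega)=\sum_na_n\,e(n\cdot\omega),\qquad\sum_n(1+|n|)^{2s}\|a_n\|_X^2<\infty .$$
In particular, $Y$ is continuous into $X$. Put $p=d+1$ and choose $0<\varepsilon<\min(s-d/2,1/p)$. Then $\sigma=\varepsilon+d/p<1$.

Let $Y_i$ be the part of the series with $2^i\le1+|n|<2^{i+1}$. Write $\Delta_hY=Y(\cdot+h)-Y$ and $\mu_i=\min(1,2^i|h|)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\Delta_hY_i\|_{L^2(\mathbb T^d;X)}\le C\mu_i2^{-i(d/2+\varepsilon)},\qquad\|\Delta_hY_i\|_{L^\infty(\mathbb T^d;X)}\le C\mu_i2^{-i\varepsilon}.$$
Since $p\ge2$, we have $\|g\|_p\le\|g\|_2^{2/p}\|g\|_\infty^{1-2/p}$. Therefore
$$\|\Delta_hY\|_{L^p(\mathbb T^d;X)}\le C\sum_{i\ge0}\mu_i2^{-i\sigma}\le C|h|^\sigma.\tag{III.2}$$

Let $\mathscr D_i$ be the family of dyadic subcubes of $[0,1)^d$ of side $2^{-i}$. Denote the mean of $Y$ on $Q$ by $Y_Q$, and the parent of $Q$ by $Q^+$. Jensen's inequality and (III.2) yield
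$$\sum_{Q\in\mathscr D_i}\|Y_Q-Y_{Q^+}\|_X^p\le2^{2id}\int_{|h|_\infty\le2^{1-i}}\|\Delta_hY\|^p_{L^p}\,dh\le C2^{i(d-\sigma p)}=C2^{-i\varepsilon p}.$$
By continuity, $Y(\omega)$ is the limit of the means over the dyadic cubes containing $\omega$. Thus, for $Q\in\mathscr D_n$,
$$\operatorname{diam}Y(Q)\le2\sum_{i>n}\ \max_{Q'\in\mathscr D_i,\ Q'\subset Q}\|Y_{Q'}-Y_{Q'^+}\|_X .$$
Minkowski's inequality now gives
$$\Big(\sum_{Q\in\mathscr D_n}(\operatorname{diam}Y(Q))^p\Big)^{1/p}\le C\sum_{i>n}2^{-i\varepsilon}.$$
The right side tends to zero, so the sets $Y(Q)$, $Q\in\mathscr D_n$, form the required cover for large $n$. ∎

### C. From One Fiber to All Fibers

To treat free and Cartesian shifts together, suppose that each coordinate of each shift is one of $N$ real parameters $x_1,\dots,x_N$. Write $\boldsymbol\tau=\boldsymbol\tau(x)$. For $J\subset\{1,\dots,N\}$, let $S_J(x;F)$ consist of the rows of $S(\boldsymbol\tau(x);F)$ whose shifts involve no $x_i$ with $i\in J$.

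**Lemma III.4.** *Let $\phi$ be admissible. Suppose that for every $F\in\mathcal F_\phi$ and every $J$ with $|J|\le d$, the matrix $S_J(x;F)$ has rank $P$ for some $x$. Then the set of $x\in\mathbb R^N$ for which $\boldsymbol\tau(x)$ is not stable is closed and has measure zero.*

*Proof.* By Lemma III.1, this set is the projection to $\mathbb R^N$ of
$$\Sigma=\{(x,F)\in\mathbb R^N\times\mathcal F_\phi:\ \operatorname{rank}S(\boldsymbol\tau(x);F)<P\}.$$
The projection is closed because $\Sigma$ is closed and $\mathcal F_\phi$ is compact.

*Step 1: Each point of $\Sigma$ satisfies $d+1$ independent equations.* For $|J|\le d$, put $\Gamma_J=\det(S_J^*S_J)$. This function is real-valued, vanishes on $\Sigma$, and does not depend on $x_i$ for $i\in J$. For each $F\in\mathcal F_\phi$, the function $\Gamma_J(\cdot;F)$ is a nonzero element of $\mathcal Q(\mathbb R^N)$.

Fix $(x,F)\in\Sigma$ and start with $J_1=\emptyset$. Suppose that $\nu\le d+1$ and that $J_\nu$ has been defined, with $|J_\nu|=\nu-1$. By (Q), some derivative of $\Gamma_{J_\nu}(\cdot;F)$ is nonzero at $x$. Choose one of least order. Its order is positive, so it can be written as $\partial_{i_\nu}g_\nu$ with $g_\nu=\mathcal D^{\beta_\nu}\Gamma_{J_\nu}$. By minimality,
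$$g_\nu(x;F)=0,\qquad\partial_{i_\nu}g_\nu(x;F)\ne0.\tag{III.3}$$
Necessarily $i_\nu\notin J_\nu$. Put $J_{\nu+1}=J_\nu\cup\{i_\nu\}$ and continue.

This produces $g=(g_1,\dots,g_{d+1})$. Since $g_\mu$ does not depend on $x_{i_\nu}$ for $\nu<\mu$, the matrix $[\partial_{i_\nu}g_\mu(x;F)]$ is triangular. By (III.3), it is invertible.

There are only countably many lists $(\beta_\nu,i_\nu)_{\nu\le d+1}$. Fix one, and let $\Sigma'$ be the set of points of $\Sigma$ at which (III.3) holds for all $\nu$. As $\Sigma'$ is a separable metrizable space, it suffices to show that each of its points has a relative neighborhood whose projection is null.

*Step 2: A local Lipschitz estimate.* Write $x=(y,z)$, where $y=(x_{i_1},\dots,x_{i_{d+1}})$ and $z\in\mathbb R^{N-d-1}$. Let $(x^0,F^0)\in\Sigma'$ and $T=\partial_yg(x^0;F^0)$. Choose a closed cube $U$ centered at $x^0$ and a neighborhood $V$ of $F^0$ in $\mathcal F_\phi$ such that $\|\partial_yg-T\|\le(2\|T^{-1}\|)^{-1}$ on $U\times V$. On this set,
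$$|g(y,z;F)-g(y',z;F)|\ge\frac{|y-y'|}{2\|T^{-1}\|}.$$

The map $g$ is a polynomial in the real and imaginary parts of finitely many derivatives of $F$, evaluated at the shifts. Let $m$ bound their orders, and let the cube $B$ contain all shifts $\tau_k(x)$ with $x\in U$. The compact set $\mathcal F_\phi$ is bounded in $C^{m+1}(B)^P$. Hence $g$ is Lipschitz on $U\times\mathcal F_\phi$ when $F$ is measured in $C^m(B)$. Any two zeros $(y,z;F)$ and $(y',z';F')$ of $g$ in $U\times V$ therefore satisfy
$$|y-y'|\le C\big(|z-z'|+\|F-F'\|_{C^m(B)}\big).\tag{III.4}$$

*Step 3: The measure of the projection.* Take the cover from Lemma III.3. For its $i$th member, cover the range of $z$ by at most $C\rho_i^{-(N-d-1)}$ cubes of side $\rho_i$. By (III.4), the zeros with $F$ in this member and $z$ in one such cube have their $y$-components in a set of diameter at most $C\rho_i$. The $i$th member thus contributes outer measure at most $C\rho_i^{d+1}$ to the projection of $\Sigma'\cap(U\times V)$. The total is at most $C\delta$, and $\delta$ is arbitrary. ∎

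We can now state the main result.

**Theorem III.1 (Sampling with $d$ additional shifts).** *Let $\phi$ be an admissible generator, let $\mathbf P\in\mathbb N^d$, and let $\mathcal A$ be a finite nonempty set of derivative orders.*

(i) *If $K<\kappa(\phi)$, no tuple of $K$ shifts is stable.*

(ii) *If $K\ge\kappa(\phi)+d$, the stable tuples form an open set of full measure in $(\mathbb R^d)^K$.*

(iii) *If $\mathcal A$ contains all $\alpha$ with $|\alpha|\le r$, the conclusion of* (ii) *holds whenever*
$$K\ge\Big\lceil\frac P{r+1}\Big\rceil+d .$$
*In particular, $K\ge P+d$ suffices for function values.*

(iv) *If $0\in\mathcal A$ and $K_i\ge P_i+d$ for all $i$, the offsets giving a stable Cartesian pattern of size $(K_1,\dots,K_d)$ form an open set of full measure in $\mathbb R^{K_1+\dots+K_d}$.*

*Every stable tuple satisfies* (II.3), *so the reconstruction formula of* [4, Theorem III.1] *holds for it.*

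*Proof.* Part (i) and the last assertion follow from Lemma III.1.

For (ii), take the $dK$ coordinates of the shifts as parameters. Deleting at most $d$ parameters leaves at least $\kappa(\phi)$ unconstrained shifts, so Lemma III.4 applies. Part (iii) follows from (ii) and Lemma III.2(a).

For (iv), take the offsets as parameters. Deleting at most $d$ of them leaves a Cartesian pattern with at least $P_i$ offsets in direction $i$. Lemma III.2(b) then verifies the hypothesis of Lemma III.4. ∎

*Remark III.1.* Under (ii), shifts drawn from any joint probability density are stable with probability one. An unstable tuple becomes stable after a suitable arbitrarily small displacement. For function values, the sampling density is $1+d/P$.

*Remark III.2.* Let $d=1$ and $\mathcal A=\{0,\dots,M-1\}$. Then $\kappa(\phi)=\lceil P/M\rceil$ for every admissible $\phi$. Thus one shift beyond the necessary condition $KM\ge P$ suffices.

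### D. Illustrative Examples

**Example III.1 (Analytic generators).** Suppose that a stable generator extends holomorphically to a strip $|\operatorname{Im}z|<b$, where it satisfies $|\phi(z)|\le C(1+|\operatorname{Re}z|)^{-d-\varepsilon}$ for some $\varepsilon>0$. Cauchy's estimates give $\phi\in\mathcal G(s,(m!))$ for $0\le s<d/2+\varepsilon$, so $\phi$ is admissible.

This covers every Gaussian $e^{-t\cdot At}$ with $A$ positive definite. It also covers the stable hypergeometric generator of [4],
$$\phi(t)=\frac{1-t_1^2-t_2^2}{(1+t_1^2+t_2^2)^3},$$
whose extension is $O((1+|\operatorname{Re}z|)^{-4})$ for $|\operatorname{Im}z|<1/2$.

**Example III.2 (A sinc-Gaussian generator).** The other stable non-separable generator of [4] is $\phi(t)=\operatorname{sinc}(t_1+t_2)e^{-\pi(t_1-t_2)^2}$, with
$$\widehat\phi(\omega)=\tfrac12\chi_{[-1,1]}(\omega_1+\omega_2)\,e^{-\pi(\omega_1-\omega_2)^2/4}.$$
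Let $E_1=\{\omega:\omega_1+\omega_2\in[0,\frac12)+\mathbb Z\}$, and let $E_2$ be its complement. Choose $b\in C_c^\infty(-\frac32,1)$ with $b=1$ on $[-1,\frac12]$. Define $\widehat\psi_1$ and $\widehat\psi_2$ by replacing $\chi_{[-1,1]}(x)$ with $b(x)$ and $b(-x)$, respectively. Then $\widehat\phi=\widehat\psi_\nu$ a.e. on $E_\nu$. Each $\psi_\nu$ is entire and decreases rapidly in every strip. Hence $\phi$ is admissible.

Thus, for both non-separable generators of [4] and $\mathbf P=(2,2)$, function values at almost any six shifts give stable reconstruction.

## IV. Optimality of the Count and the Assumptions

The constructions in this section multiply the Zak transform by a factor whose zeros move with the frequency. Wherever the shifts are placed, several of them lie on these zeros at some frequency. Throughout, $d$, $\mathbf P$, and $\mathcal A$ are arbitrary but fixed.

If $\widehat\phi_0\in C_c^\infty(\mathbb R^d)$, integration by parts gives, for every $n$,
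$$|\mathcal D^\alpha\phi_0(t)|\le C_n^{|\alpha|+1}(1+|t|)^{-n}.\tag{IV.1}$$
Such a function belongs to every class $\mathcal G(s,L)$. We denote its fibers by $F^0_\omega$.

### A. Two Constructions

**Lemma IV.1.** *For every $n_0\ge0$, there is a stable generator $\phi_0$ with $\widehat\phi_0\in C_c^\infty$ such that $\kappa(\rho F^0_\omega)=\lceil P/M\rceil$ for every $\omega$ and every nonzero trigonometric polynomial $\rho(t)=\sum_{|a|\le n_0}\rho_a\,e(at_1)$.*

*Proof.* Choose finitely many nonnegative $b_\nu\in C_c^\infty(\mathbb R^d)$ whose sum is positive on $[0,1]^d$, each supported in a cube of side less than $1/\max_iP_i$. For a given $\omega$, each support meets $\omega+l/\mathbf P+\mathbb Z^d$ for at most one $l\in\mathcal I$.

Choose $z_\nu\in\mathbb Z^d$ so that all square minors of $[z_\nu^\alpha]_{\alpha\in\mathcal A,\nu}$ are nonzero. This is possible because each minor is a nonzero polynomial in the $z_\nu$. For a large integer $N$, set
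$$\widehat\phi_0=\sum_\nu b_\nu(\cdot-Nz_\nu).$$
Then $G_{\phi_0}$ is continuous and positive, so $\phi_0$ is stable.

Each component $u_l$ of $\rho F^0_\omega$ is a nonzero finite sum of exponentials $e(\lambda\cdot t)$ with $\lambda\in\omega+l/\mathbf P+\mathbb Z^d$. Let $\lambda_l$ be its lexicographically largest frequency. The $\lambda_l$ are distinct, and
$$\lambda_l=Nz_{\nu(l)}+O(1)$$
with distinct indices $\nu(l)$. The error is bounded independently of $N$, $\omega$, and $\rho$. Dividing row $\alpha$ by $(2\pi\mathrm jN)^{|\alpha|}$ shows that, for $N$ large, all square minors of $[(2\pi\mathrm j\lambda_l)^\alpha]_{\alpha,l}$ are nonzero.

Let $K=\lceil P/M\rceil$. Order the columns of $S(\boldsymbol\tau;\rho F^0_\omega)$ by decreasing $\lambda_l$. Order its rows by shift, and keep the first $P$ rows. The resulting determinant is an exponential sum in $(\tau_1,\dots,\tau_K)$.

In any term of its expansion, the frequency of $\tau_1$ is a sum of frequencies from distinct columns. This sum is lexicographically largest exactly when the rows of $\tau_1$ use the first columns, each with its frequency $\lambda_l$. The same holds for $\tau_2$ among the remaining columns, and so on. The coefficient of the lexicographically largest total frequency is therefore the product of the leading coefficients of the $u_l$ and of $K$ of the above minors. It is nonzero, so the determinant does not vanish identically. ∎

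Let $q\ge1$ and $r_0=\max_{\alpha\in\mathcal A}|\alpha|$. For $x\in\mathbb T^q$, define
$$R(t,x)=\prod_{\nu=1}^q(\cos2\pi t_1-\cos2\pi x_\nu)^{r_0+1}=\sum_{|a|\le q(r_0+1)}R_a(x)\,e(at_1).$$
Write $\mathbf e_1=(1,0,\dots,0)$.

**Lemma IV.2.** *Let $\phi_0$ be stable with $\widehat\phi_0\in C_c^\infty$. Let $h:\mathbb T^d\to\mathbb T^q$ be measurable with essential range $\mathbb T^q$, and set*
$$\widehat\phi(\xi)=\sum_aR_a(h(\mathbf P\odot\xi))\,\widehat\phi_0(\xi-a\mathbf e_1).\tag{IV.2}$$
*Then $\phi$ is a stable bandlimited generator, and $\mathcal F_\phi$ is a compact set of fibers of the form $R(\cdot,x)F^0_\omega$. Every $x\in\mathbb T^q$ occurs with some $\omega$. Moreover,*
$$K_{\min}(\phi)\ge\lceil P/M\rceil+q .$$

*Proof.* By (II.1), $Z_\phi(t,\omega)=R(t,h(\mathbf P\odot\omega))Z_{\phi_0}(t,\omega)$. The first factor is unchanged under $\omega\mapsto\omega+l/\mathbf P$, so
$$F_\omega=R(\cdot,h(\mathbf P\odot\omega))\,F^0_\omega .$$
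Thus $\mathcal F_\phi$ is a closed subset of the compact set $\{R(\cdot,x)F^0_\omega:x\in\mathbb T^q,\ \omega\in\mathbb T^d\}$.

The integral $\int_{[0,1]^d}|R(t,x)Z_{\phi_0}(t,\omega)|^2dt$ is continuous and positive on $\mathbb T^q\times\mathbb T^d$. At $x=h(\mathbf P\odot\omega)$ it equals $G_\phi(\omega)$. Hence $\phi$ is stable.

Fix $x$. For every $i$, the set $\{\omega:\operatorname{dist}(h(\mathbf P\odot\omega),x)<1/i\}$ meets some cube of side $1/i$ in $[0,1]^d$ in positive measure. If $\omega^*$ is a cluster point of the centers of these cubes, then $R(\cdot,x)F^0_{\omega^*}\in\mathcal F_\phi$.

Given $\boldsymbol\tau$, let $x_\nu$ be the first coordinate of $\tau_\nu$ for $\nu\le\min(q,K)$. All derivatives of $R(\cdot,x)$ up to order $r_0$ vanish at these shifts. The corresponding fiber therefore gives a matrix $S$ with at most $M\max(K-q,0)$ nonzero rows. By Lemma III.1, stability forces $M(K-q)\ge P$. ∎

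### B. The Number of Shifts

**Theorem IV.1 (The excess $d$ is attained).**

(i) *There is a stable generator $\phi$ with $\widehat\phi\in C_c^\infty$ such that*
$$\kappa(\phi)=\lceil P/M\rceil,\qquad K_{\min}(\phi)=\lceil P/M\rceil+d .$$

(ii) *Let $\mathcal A=\{0\}$ and $1\le i\le d$. There is a stable generator $\phi$ with $\widehat\phi\in C_c^\infty$ for which no Cartesian pattern with $K_i<P_i+d$ is stable, whatever its other sizes.*

*Proof.* Apply Lemma IV.2 with $q=d$ and $h$ the identity. Then $\widehat\phi\in C_c^\infty$, so $\phi$ is admissible.

(i) Take $\phi_0$ from Lemma IV.1 with $n_0=d(r_0+1)$. The two lemmas give $\kappa(\phi)=\lceil P/M\rceil$ and $K_{\min}(\phi)\ge\kappa(\phi)+d$. Theorem III.1 gives equality.

(ii) We may assume that $i=1$. Take for $\phi_0$ a tensor product of univariate stable generators with Fourier transforms in $C_c^\infty$. Given the pattern, choose $x$ so that $R(\cdot,x)$ vanishes at $\min(d,K_1)$ of the offsets in the first direction. Let $R(\cdot,x)F^0_\omega\in\mathcal F_\phi$. At most $P_1-1$ offsets remain.

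The $P_1$ components of $F^0_\omega$ with $l=(l_1,0,\dots,0)$ have the form $v_{l_1}(t_1)w(t_2,\dots,t_d)$ with a common factor $w$. Some nontrivial combination of the $v_{l_1}$ vanishes at the remaining offsets. Its coefficients give a null vector of $S(\boldsymbol\tau;R(\cdot,x)F^0_\omega)$, so the pattern is not stable. ∎

**Example IV.1.** A real and even example is easily written down for $d=1$ and $\mathcal A=\{0\}$. With $g(t)=e^{-\pi t^2}$, let
$$\phi(t)=2\cos(2\pi t)g(t)-g(t+P)-g(t-P).$$
Then $Z_\phi(t,\omega)=2(\cos2\pi t-\cos2\pi P\omega)Z_g(t,\omega)$, and $\phi$ is admissible. The row of $\tau_1$ vanishes at $\omega=\tau_1/P$. Hence no $P$ shifts are stable, while almost any $P+1$ shifts are.

### C. Decay and Smoothness

Part (i) of the next theorem uses an unbounded function of critical Sobolev regularity. The same mechanism underlies space-filling Sobolev maps [19].

**Theorem IV.2 (Both assumptions are needed).** *Let $q\ge1$. In each of the following cases, $\mathcal G(s,L)$ contains a stable generator $\phi$ with $\kappa(\phi)=\lceil P/M\rceil$ and $K_{\min}(\phi)\ge\kappa(\phi)+q$:*

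(i) *$0\le s\le d/2$ and $L$ is arbitrary;*

(ii) *$L$ is not quasi-analytic and $s\ge0$ is arbitrary.*

*Proof.* Take $\phi_0$ from Lemma IV.1 with $n_0=q(r_0+1)$.

(i) Choose a smooth $\eta\ge0$, compactly supported in $|u|<1$, with $\eta=1$ for $|u|\le1/2$. On $\mathbb T^d=[-\frac12,\frac12)^d$, define
$$w(u)=\sum_{i\ge1}\frac{\eta(2^iu)}i,\qquad u\ne0 .$$
This function is continuous away from the origin and takes every value in $[0,\infty)$. Let $\theta\in\mathbb R^q$ have rationally independent entries. By Kronecker's theorem, $\{\lambda\theta:\lambda\ge0\}$ is dense in $\mathbb T^q$. So $h=w\theta\bmod\mathbb Z^q$ has essential range $\mathbb T^q$.

Define $\phi$ by (IV.2). Lemmas IV.1 and IV.2 give stability and the assertions on $\kappa$ and $K_{\min}$. It remains to prove that $\phi\in\mathcal G(d/2,L)$.

Each $R_a$ is a trigonometric polynomial. Hence $\phi$ is a finite linear combination of functions
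$$e(at_1)\sum_{n\in\mathbb Z^d}\widehat v[n]\,\phi_0(t+\mathbf P\odot n),\qquad v=e(\lambda w),\ \lambda\in\mathbb R,\tag{IV.3}$$
where $\widehat v[n]$ are the Fourier coefficients of $v$.

On the support of $\eta(2^i\cdot)$, the first $i-1$ terms of $w$ sum to the constant $H_{i-1}=\sum_{1\le k<i}1/k$. Telescoping therefore gives
$$v(u)=1+\sum_{i\ge1}\frac{g_i(2^iu)}i,\qquad g_i=i\,e(\lambda H_{i-1})\big(e(\lambda\eta/i)-1\big).$$
The $g_i$ are supported in the unit ball and are bounded in $C^{d+1}$ uniformly in $i$. For $n\ne0$, it follows that
$$|\widehat v[n]|\le C\sum_{i\ge1}\frac{2^{-id}}{i\,(1+2^{-i}|n|)^{d+1}}\le\frac C{|n|^d\log(2+|n|)},$$
where the last step splits the sum at $2^i=|n|$. Combining this with (IV.1) and (IV.3), we obtain
$$|\mathcal D^\alpha\phi(t)|\le\frac{C^{|\alpha|+1}}{(1+|t|)^d\log(2+|t|)}.$$
The function $(1+|t|)^{-d}\log^{-2}(2+|t|)$ is integrable on $\mathbb R^d$, and $L_m\ge L_1^m$. Thus $\phi\in\mathcal G(d/2,L)\subset\mathcal G(s,L)$.

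(ii) Put $m_0=\lceil s\rceil+2$ and $K_0=\lceil P/M\rceil+q$. Define $L'_m=L_1^m$ for $m\le m_0$, and $L'_m=L_1^{m_0}L_{m-m_0}$ for $m\ge m_0$. This sequence is log-convex and not quasi-analytic. So there is a nonzero compactly supported $g$ with $\|g^{(m)}\|_\infty\le C^{m+1}L'_m$.

Dilate and normalize $|g|^2$, convolve it with the indicator of a short interval, and periodize. This produces a $1$-periodic function $\zeta$ with derivative bounds of the same form. It equals $1$ on an open interval, and its support in $\mathbb T$ has length less than $1/K_0$. Integrating by parts $m+m_0$ times gives
$$\sum_{a\in\mathbb Z}|\widehat\zeta[a]|\,(1+|a|)^{s+m}\le C^{m+1}L_m .$$
By this estimate, (IV.1), and the Leibniz rule, the function
$$\phi(t)=\sum_{a\in\mathbb Z}\widehat\zeta[a]\,e(at_1)\,\phi_0(t-aP_1\mathbf e_1)$$
belongs to $\mathcal G(s,L)$. Its fibers are $F_\omega=\zeta(t_1-P_1\omega_1)F^0_\omega$. They depend continuously on $\omega$, and none of their components vanishes identically. Hence $\phi$ is stable and $\mathcal F_\phi$ is compact.

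The determinant in the proof of Lemma IV.1, with $\rho=1$, is a nonzero exponential sum. It is therefore nonzero for some shifts lying in an open set on which $\zeta(t_1-P_1\omega_1)=1$. This gives $\kappa(\phi)=\lceil P/M\rceil$.

Finally, $K\le K_0$ translates of $-\operatorname{supp}\zeta$ cannot cover $\mathbb T$. For any $K\le K_0$ shifts, some $\omega$ therefore makes $\zeta(t_1-P_1\omega_1)$ vanish near all of them. Then $S(\boldsymbol\tau;F_\omega)=0$, and so $K_{\min}(\phi)>K_0$. ∎

## V. Conclusion

For every dimension, period, and finite nonempty set of derivative orders, Theorems III.1, IV.1, and IV.2 give
$$\sup_\phi\big(K_{\min}(\phi)-\kappa(\phi)\big)=\begin{cases}d,&s>d/2\text{ and }L\text{ quasi-analytic},\\ \infty,&\text{otherwise},\end{cases}$$
where $\phi$ ranges over the stable generators in $\mathcal G(s,L)$ with $\kappa(\phi)<\infty$. In the first case, almost every choice of $\kappa(\phi)+d$ shifts satisfies the singular-value bounds required for polyphase reconstruction. The argument does not certify a particular tuple or estimate its condition number. Quantitative bounds at the optimal count remain to be found.

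## References

[1] A. Papoulis, "Generalized sampling expansion," *IEEE Trans. Circuits Syst.*, vol. 24, 1977.

[2] M. Unser and J. Zerubia, "A generalized sampling theory without band-limiting constraints," *IEEE Trans. Circuits Syst. II*, vol. 45, 1998.

[3] A. G. García and G. Pérez-Villalón, "Multivariate generalized sampling in shift-invariant spaces and its approximation properties," *J. Math. Anal. Appl.*, vol. 355, 2009.

[4] R. Ghosh, S. Mulleti, and C. S. Seelamantula, "Multichannel sampling and reconstruction in multidimensional shift-invariant spaces," arXiv:2610.36142, 2026.

[5] S. Grepstad and N. Lev, "Multi-tiling and Riesz bases," *Adv. Math.*, vol. 252, 2014.

[6] M. N. Kolountzakis, "Multiple lattice tiles and Riesz bases of exponentials," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

[7] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames," *Constr. Approx.*, vol. 51, 2020.

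[8] A. Ulanovskii and I. Zlotnikov, "Periodic non-uniqueness sets for shift-invariant spaces and parity-based obstructions to the frame property for Gabor systems," arXiv:2606.31450, 2026.

[9] J. Antezana, D. Carbajal, and J. L. Romero, "Random periodic sampling patterns for shift-invariant spaces," *IEEE Trans. Inf. Theory*, doi:10.1109/TIT.2023.3320289; arXiv:2305.15261.

[10] M. Bownik and J. T. van Velthoven, "Riesz sequences near the critical density," arXiv:2609.21589, 2026.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[12] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324, 2026.

[13] K. L. Law, R. M. Fossum, and M. N. Do, "Generic invertibility of multidimensional FIR multirate systems and filter banks," in *Proc. IEEE ICASSP*, 2009.

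[14] J. de Dios Pont, L. Liehr, and M. A. Taylor, "On the existence problem of regular Gabor frames," arXiv:2606.26052, 2026.

[15] R. Kaufman, "Sobolev spaces, dimension, and random series," *Proc. Amer. Math. Soc.*, vol. 128, 2000.

[16] S. Hencl and P. Honzík, "Dimension distortion of images of sets under Sobolev mappings," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, 2015.

[17] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[18] A. Bostan and P. Dumas, "Wronskians and linear independence," *Amer. Math. Monthly*, vol. 117, 2010; arXiv:1301.6598.

[19] P. Hajłasz and J. T. Tyson, "Sobolev Peano cubes," *Michigan Math. J.*, vol. 56, 2008.
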